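\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\WGD}{\bW_{\mathrm{GD},\infty}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumptions}{Assumptions}

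\begin{document}

\title{A Short Convergence Proof for Dual Space Preconditioning in the Overparameterized Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Ghane, Akhtiamov and Hassibi on Dual Space Preconditioned Gradient Descent for overparameterized linear models. The theorem states that the weights converge exponentially fast to an interpolating point, and it bounds the distance of that point from the initialization and from the limit of ordinary gradient descent.

The convergence proof uses no Bregman divergences. It compares values of two functions that are both extremal at the current gradient. The two distance bounds then follow, with a smaller constant, from the Pythagorean theorem, so the comparison with a gradient descent trajectory is no longer needed. Only textbook facts about convex functions are quoted.
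\end{abstract}

\section{Introduction}

Many optimizers, among them gradient clipping and normalized gradient descent, pass the gradient through a nonlinear map before taking a step. Maddison et al.~\cite{maddison} studied the case in which this map is the gradient of a convex function $K$. For a loss $\calL$ and a step size $\eta>0$, the resulting {\it Dual Space Preconditioned GD} is
\begin{align}\label{alg}
    \bW_{t+1} = \bW_t - \eta \nabla K\left(\nabla\calL(\bW_t)\right), \qquad t\ge 0 .
\end{align}

Throughout, $\calL(\bW)=\ell(\bX\bW-\bY)$, with data $\bX\in\bbR^{n\times d}$, labels $\bY\in\bbR^{n\times k}$, weights $\bW\in\bbR^{d\times k}$ and $n<d$. Such a loss is constant along the null space of $\bX$, while the steps of \eqref{alg} may have a component in that space. Hence convergence of the loss does not by itself tell us whether the weights converge, or where.

Ghane, Akhtiamov and Hassibi \cite[Theorem 1]{gah} proved that the weights do converge, at an exponential rate, and they bounded the distance between the limit and that of gradient descent (GD). Their argument rests on an identity for Bregman divergences, five lemmas, two auxiliary sequences of iterates, and a convergence rate for GD taken from other work. The purpose of this note is to obtain the same theorem from one short proposition and one right triangle.

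\subsection{Related Work}

\textbf{Dual space preconditioning:} A descent lemma and a linear rate for the loss are due to Maddison et al.~\cite[Lemma 3.8, Theorem 3.9]{maddison}. They require $K$ to be strictly convex, and for the linear rate also $\calL$, and they first translate the convexity hypotheses into inequalities between generalized Bregman divergences. The analysis in \cite{gah} and the recent analyses of adaptive variants \cite{xuchen,iwade} use the Bregman three-point identity. Laude and Patrinos \cite[Proposition 4.1]{laude}, building on \cite{ltp}, instead represent the loss as an infimal convolution and obtain an anisotropic descent inequality, again for strictly convex $K$.

The content of our Proposition~\ref{prop} is therefore known; see in particular the proof of \cite[Lemma 4]{gah}. What we supply is a direct derivation. It starts from the fact that $\bW_{t+1}$ is a subgradient of $\calL^*-\eta K$ at $\nabla\calL(\bW_t)$. This fact occurs inside the proof of \cite[Lemma 3]{gah}, and using it to get descent is familiar from difference-of-convex programming \cite{dca,laude}.

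\textbf{Implicit bias and path length:} It is well known that a method whose steps stay in the span of the data can only reach the interpolator nearest to its initialization \cite{wilson,gunasekar}. Shah et al.~\cite{shah} split the iterates of adaptive methods into components inside and outside that span. Summing a geometric series of step lengths is also standard \cite{oymak,gupta}, and at that step we follow \cite{gah}.

\subsection{Contributions}
\begin{enumerate}
    \item We prove all three parts of \cite[Theorem 1]{gah}. Each of its two convexity hypotheses is used once, to conclude that a stationary point is a global extremum. One index is misprinted in the original statement, and we read it as the original proof does; Section~\ref{sec:ex} shows that this is necessary and treats the printed version too.
    \item We show that the third part is a consequence of the rate estimate at $t=0$. This removes both auxiliary sequences and all use of the convergence of GD.
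    \item Two complements are not needed for the main proof: a brief proof of the stochastic result \cite[Theorem 2]{gah}, and a distance bound that is optimal up to a factor of two.
\end{enumerate}

\section{Notations and Definitions}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\sigma_1\ge\dots\ge\sigma_n$ for the eigenvalues of $\bX\bX^T$. The Fenchel conjugate of $f$ is $f^*(\bZ):=\sup_{\bW}\{\ip{\bW}{\bZ}-f(\bW)\}$, which may equal $+\infty$.

\begin{definition}
The span of the data, the interpolating set and the ball of radius $\rho$ are
\begin{align*}
    \calS &:= \{\bX^T\boldsymbol{\Lambda} : \boldsymbol{\Lambda}\in\bbR^{n\times k}\},\\
    \calM &:= \{\bW : \bX\bW=\bY\}, \qquad \calB_\rho := \{\bZ:\|\bZ\|\le\rho\}.
\end{align*}
\end{definition}

The loss is constant along $\calS^\perp=\{\bW:\bX\bW=\bzero\}$, so the gradients $\bG_t:=\nabla\calL(\bW_t)$ lie in $\calS$. The hypotheses below are those of \cite{gah}, with the same numbering.

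\begin{assumptions}\label{a1}\leavevmode
\begin{enumerate}
    \item $K$ is convex, differentiable and coercive. It is positive away from $\bzero$, with $K(\bzero)=0$ and $\nabla K(\bzero)=\bzero$.
    \item $\calL$ is convex and differentiable and has a minimizer.
    \item $\calL^*-\eta K$ is convex on $\calS$.
\end{enumerate}
\end{assumptions}

\begin{assumptions}\label{a2}\leavevmode
\begin{enumerate}
    \item $\sigma_n>0$.
    \item $\nabla K$ is $L_K$-Lipschitz.
    \item $\calL(\bW)=\frac1n\sum_{i,j}\ell_{i,j}\bigl((\bX\bW-\bY)_{ij}\bigr)$, where every $\ell_{i,j}$ is $\mu$-strongly convex with $\mu>0$, has an $M$-Lipschitz derivative, and satisfies $\ell_{i,j}(0)=\ell_{i,j}'(0)=0$.
\end{enumerate}
\end{assumptions}

The following are the only results that we quote.

\begin{fact}[{\cite[Chapters 4 and 5]{beck}}]\label{fact}
Let $f$ be a differentiable convex function on a Euclidean space.
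\begin{enumerate}[(a)]
    \item $\ip{\bW}{\bZ}-f^*(\bZ)\le f(\bW)$, with equality at $\bZ=\nabla f(\bW)$.
    \item If $f$ is strongly convex, then $f^*$ is finite and differentiable.
    \item If $\nabla f$ is $L$-Lipschitz and $f(\bW_*)=\min f=0$, then
    \begin{align*}
        \|\nabla f(\bW)\|^2 &\le 2Lf(\bW)\le L^2\|\bW-\bW_*\|^2,\\
        \|\nabla f(\bW)\|^2 &\le L\ip{\nabla f(\bW)}{\bW-\bW_*}.
    \end{align*}
\end{enumerate}
\end{fact}

Suppose that Assumptions~\ref{a2} hold, and put $\tilde M:=M\sigma_1/n$ and $\tilde\mu:=\mu\sigma_n/n$. Then $\calL$ is nonnegative, its zero set is $\calM\neq\emptyset$, its gradient is $\tilde M$-Lipschitz, and it is $\tilde\mu$-strongly convex along $\calS$. Since $\calL$ is constant along $\calS^\perp$, the restriction $\calL^*|_\calS$ is the conjugate of $\calL|_\calS$. By Fact~\ref{fact}(b),
\begin{align}\label{eq:diff}
    \calL^*|_\calS \text{ is finite and differentiable, and } \calL^*(\bzero)=0 .
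\end{align}
In this setting we also define
\begin{align*}
    \WGD:=\argmin_{\bW\in\calM}\|\bW-\bW_0\|,\quad R:=\|\bW_0-\WGD\|.
\end{align*}
The notation recalls that GD converges to this point, although we never use that. If $R=0$ the iterates do not move and there is nothing to prove, so we assume $R>0$.

\section{Main Results}

Set $r:=\sup_{t\ge0}\|\bG_t\|$. The rate of convergence is governed by the following hypothesis on a number $\alpha>0$:
\begin{align}\label{eq:alpha}
    K-\alpha\calL^* \text{ is convex on } \calB_r\cap\calS .
\end{align}
Everything about the full-batch method will follow from an estimate for a single step.

\begin{proposition}\label{prop}
Under Assumptions~\ref{a1}, the iterates of \eqref{alg} satisfy, for all $t\ge0$,
\begin{align}\label{eq:descent}
    \calL(\bW_{t+1})+\eta K(\bG_{t+1})\le\calL(\bW_t).
\end{align}
If Assumptions~\ref{a2} and \eqref{eq:alpha} hold as well, then
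\begin{align}\label{eq:contract}
    \calL(\bW_{t+1})\le(1-\alpha\eta)\,\calL(\bW_t).
\end{align}
\end{proposition}

\subsection{General Full-Batch Preconditioners}

\begin{theorem}[{\cite[Theorem 1]{gah}}]\label{thm}
Let $\bW_t$ be given by \eqref{alg}, and let Assumptions~\ref{a1} hold.
\begin{enumerate}[I)]
    \item We have $\bG_t\to\bzero$, and hence $r<\infty$.
    \item Let Assumptions~\ref{a2} and \eqref{eq:alpha} hold as well. Then $\alpha\eta\le1$, the iterates converge to some $\bW_\infty\in\calM$, and for all $t\ge0$,
    \begin{align}\label{eq:rate}
        \|\bW_\infty-\bW_t\|^2\le\frac{2\eta^2L_K^2\tilde M\calL(\bW_0)}{(1-\sqrt{1-\alpha\eta})^2}(1-\alpha\eta)^t .
    \end{align}
    If every $\nabla K(\bG_t)$ lies in $\calS$, then $\bW_\infty=\WGD$.
    \item Under the hypotheses of II),
    \begin{align}\label{eq:bias}
        \|\WGD-\bW_\infty\|\le\|\bW_0-\bW_\infty\|\le cR,
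    \end{align}
    where $c:=\eta L_K\tilde M/(1-\sqrt{1-\alpha\eta})$.
\end{enumerate}
\end{theorem}

From now on we abbreviate $q:=\sqrt{1-\alpha\eta}$.

\begin{remark}\label{rem:C}
In \cite{gah} the two distances in \eqref{eq:bias} are bounded by $CR$ and $(1+C)R$ respectively, where
\begin{align*}
    C=\tilde M\eta\Bigl(\frac{\sqrt2}{1-\sqrt{1-\eta\tilde\mu}}+\frac{L_K+2}{1-q}\Bigr).
\end{align*}
Whenever $C$ is defined we have $c<C$, so \eqref{eq:bias} implies both bounds. Also, part I) is stated there with Assumption 2.1, which we do not need.
\end{remark}

\begin{remark}\label{rem:r}
The statement in \cite{gah} takes the supremum defining $r$ over $t\ge1$, whereas the proof there includes $\bG_0$, as we do. With $\bG_0$ omitted, \eqref{eq:rate} is false (Section~\ref{sec:ex}). Nothing else is affected: we check at the end of the Appendix that \eqref{eq:rate} then holds with exponent $t-1$, and that all the other conclusions of \cite[Theorem 1]{gah} hold as printed.
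\end{remark}

\subsection{Isotropic Preconditioners}

Write $\calL=\frac1n\sum_i\calL_i$, where $\calL_i$ collects the terms of the $i$th data point. The stochastic method replaces $\calL$ at step $t$ of \eqref{alg} by the average $\calL_t^{(B)}$ of the $\calL_i$ over $B$ distinct random indices. We require the conditional mean of $\calL_t^{(B)}$ given the past to be $\calL$, as it is for independent uniform batches. Let $\tilde M_B:=M\sigma_1/B$.

\begin{theorem}[{\cite[Theorem 2]{gah}}]\label{thm2}
Let Assumptions~\ref{a1} and \ref{a2} hold, and let $K=h(\|\cdot\|)$ with $h$ convex, differentiable and increasing on $[0,\infty)$ and $h'(0)=0$. The stochastic iterates satisfy the following.
\begin{enumerate}[I)]
    \item If $\eta L_K\tilde M_B\le2$, then $\|\bW_t-\bW_*\|$ is nonincreasing in $t$ for every $\bW_*\in\calM$.
    \item With $m_K:=\inf_{0<s\le\tilde M_BR}h'(s)/s$,
    \begin{multline*}
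        \bbE\|\bW_t-\WGD\|^2\\
        \le R^2\bigl(1+\eta^2L_K^2\tilde M_B^2-2\eta m_K\tilde\mu\bigr)^t .
    \end{multline*}
\end{enumerate}
\end{theorem}

We include this result for completeness. Its proof is the usual expansion of the squared distance, as in \cite{gah,ma}.

\subsection{Analytical Example}\label{sec:ex}

We show that $\bG_0$ has to be counted in $r$. Take $n=k=1$, $d=2$, $\bX=(1,0)$, $\bY=0$ and $\calL(\bw)=w_1^2/2$. Then $\calS$ is the first coordinate axis, and $\calL^*(\bz)=z_1^2/2$ on it. Use gradient clipping with $\eta=1$:
\begin{align*}
    K(\bz)=\begin{cases}\|\bz\|^2/2, & \|\bz\|\le1,\\ \|\bz\|-1/2, & \|\bz\|>1.\end{cases}
\end{align*}
On $\calS$ we have $\calL^*-K=\frac12\max(|z_1|-1,0)^2$, so Assumptions~\ref{a1} and \ref{a2} hold with $L_K=\tilde M=1$. From $\bw_0=(2,0)$ we get $\bw_1=(1,0)$ and $\bw_2=\bw_\infty=\bzero$. Thus $\sup_{t\ge1}\|\bG_t\|=1$, and $K-\alpha\calL^*$ is convex on $\calB_1\cap\calS$ for $\alpha=0.99$. At $t=1$, however, \eqref{eq:rate} would read $1\le4/81$.

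\section{Discussion}

With $\kappa:=L_K\tilde M/\alpha$, the constant in \eqref{eq:bias} is $c=(1+q)\kappa$. A few more lines give the correct dependence on $\kappa$. We use the telescoping of $\sqrt{\calL}$ that goes back to {\L}ojasiewicz; see \cite{gupta} for the corresponding bound for GD.

\begin{proposition}\label{prop2}
Under the hypotheses of Theorem~\ref{thm}.II,
\begin{align*}
    \|\bW_0-\bW_\infty\|^2\le2\eta L_K\frac{1+q}{1-q}\,\calL(\bW_0)\le4\kappa R^2 .
\end{align*}
\end{proposition}

The factor $4$ cannot be replaced by any number below $1$. Keep the loss of Section~\ref{sec:ex} and take $K(\bz)=\frac12(z_1+bz_2)^2+\frac\epsilon2\|\bz\|^2$ with $\epsilon>0$. The hypotheses hold for $\alpha=1+\epsilon$ and $\eta\le1/\alpha$, with $L_K=1+b^2+\epsilon$. Every step is parallel to $(1+\epsilon,b)$, so
\begin{align*}
    \frac{\|\bw_0-\bw_\infty\|^2}{R^2}=1+\frac{b^2}{(1+\epsilon)^2},\qquad \kappa=1+\frac{b^2}{1+\epsilon}.
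\end{align*}
Both quantities tend to $1+b^2$ as $\epsilon\to0$.

\section{Outline of the Proofs}

\subsection{Outline of the Proof of Theorem 1.I and 1.II}

For a fixed $t$, consider the two functions on $\calS$
\begin{equation}\label{eq:UV}
\begin{aligned}
    U(\bZ)&:=\ip{\bW_t}{\bZ}-\calL^*(\bZ),\\
    V(\bZ)&:=\eta K(\bZ)-\eta\ip{\nabla K(\bG_t)}{\bZ}.
\end{aligned}
\end{equation}
Both are extremal at $\bG_t$. Assumption 1.3 says that $U+V$ is concave, and comparing its values at $\bG_t$ and $\bG_{t+1}$ gives descent. Hypothesis \eqref{eq:alpha} says that $V+\alpha\eta U$ is convex, and comparing its values at $\bG_t$ and $\bzero$ gives the rate. This is Proposition~\ref{prop}, and parts I) and II) follow by summing over $t$. The two comparisons take the place of Proposition~1 and Lemmas 1, 3 and 4 of \cite{gah}.

\subsection{Outline of the Proof of Theorem 1.III}

The points $\bW_0$, $\WGD$ and $\bW_\infty$ form a triangle with a right angle at $\WGD$. The rate \eqref{eq:rate} at $t=0$ bounds the hypotenuse, and with it the leg $\|\WGD-\bW_\infty\|$. The path by which GD reaches its limit plays no role.

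\section{Conclusion}

The convergence of \eqref{alg} comes down to the concavity of one combination of $U$ and $V$ and the convexity of another. Its approximate implicit bias is then a matter of orthogonal projection. The argument bounds the component of $\bW_\infty-\bW_0$ in $\calS^\perp$ but does not identify it, so the question raised in \cite{gah} of describing $\bW_\infty$ exactly is not addressed here.

\appendix

\subsection{Proof of Theorem 1.I}
\begin{proof}
Proposition~\ref{prop} is proved under Auxiliary Results below. Summing \eqref{eq:descent} gives
\begin{align*}
    \eta\sum_{t\ge1}K(\bG_t)\le\calL(\bW_0)-\min\calL<\infty,
\end{align*}
so $K(\bG_t)\to0$. As $K$ is coercive, the sequence $\bG_t$ is bounded. Each of its limit points is a zero of $K$, and hence equals $\bzero$.
\end{proof}

\subsection{Proof of Theorem 1.II}
\begin{proof}
Since $\calL(\bW_0)>0$, \eqref{eq:contract} forces $\alpha\eta\le1$, and it gives $\calL(\bW_t)\le q^{2t}\calL(\bW_0)$. By $\nabla K(\bzero)=\bzero$ and Fact~\ref{fact}(c),
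\begin{align*}
    \|\bW_{t+1}-\bW_t\|\le\eta L_K\|\bG_t\|\le\eta L_K\sqrt{2\tilde M\calL(\bW_0)}\;q^t .
\end{align*}
The steps are summable, so $\bW_t$ has a limit $\bW_\infty$, and summing from $t$ onward gives \eqref{eq:rate}. By continuity $\calL(\bW_\infty)=0$, that is, $\bW_\infty\in\calM$.

The set $\calM$ is a translate of $\calS^\perp$, and $\WGD$ is the orthogonal projection of $\bW_0$ onto it. Therefore
\begin{align}\label{eq:split}
    \bW_\infty-\bW_0=\underbrace{\WGD-\bW_0}_{\in\,\calS}+\underbrace{\bW_\infty-\WGD}_{\in\,\calS^\perp}.
\end{align}
If all the steps lie in $\calS$, then so does the left side, and the second summand vanishes.
\end{proof}

\subsection{Proof of Theorem 1.III}
\begin{proof}
The first inequality holds because \eqref{eq:split} is an orthogonal decomposition. The second is \eqref{eq:rate} at $t=0$, since $2\tilde M\calL(\bW_0)\le\tilde M^2R^2$ by Fact~\ref{fact}(c).
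\end{proof}

\subsection{Proof of Theorem 2}
\begin{proof}
Put $x:=\eta L_K\tilde M_B$ and $y:=\eta m_K\tilde\mu$. Fix $\bW_*\in\calM$, and let $\bE_t:=\bW_t-\bW_*$, $\bG:=\nabla\calL_t^{(B)}(\bW_t)$ and $u:=\ip{\bG}{\bE_t}$. The batch loss is convex, attains its minimum $0$ at $\bW_*$, and has an $\tilde M_B$-Lipschitz gradient. Hence $\|\bG\|\le\tilde M_B\|\bE_t\|$ and, by Fact~\ref{fact}(c), $\|\bG\|^2\le\tilde M_Bu$.

We have $\nabla K(\bG)=\lambda\bG$ with $\lambda=h'(\|\bG\|)/\|\bG\|\in[0,L_K]$, where we set $\lambda=L_K$ if $\bG=\bzero$. Likewise $m_K\le L_K$, so $y\le x$. Expanding $\|\bE_t-\eta\lambda\bG\|^2$ gives
\begin{align}\label{eq:stoch}
    \|\bE_{t+1}\|^2\le\|\bE_t\|^2-(2-x)\,\eta\lambda u,
\end{align}
which proves I).

For II), take $\bW_*=\WGD$. Then $\bE_t\in\calS$, because $\bE_0$ and all the steps lie in $\calS$. Let $\bbE_t$ denote expectation given the past. If $x\le2$, part I) gives $\|\bG\|\le\tilde M_BR$, so $\lambda\ge m_K$. Moreover, $\bbE_tu=\ip{\nabla\calL(\bW_t)}{\bE_t}\ge\tilde\mu\|\bE_t\|^2$. Thus \eqref{eq:stoch} yields
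\begin{align*}
    \bbE_t\|\bE_{t+1}\|^2\le(1-2y+xy)\|\bE_t\|^2 .
\end{align*}
If $x>2$, we use $\eta\lambda u\le x\|\bE_t\|^2$ in \eqref{eq:stoch} and obtain the factor $1-2x+x^2$ instead. Both factors are at most $1+x^2-2y$, which is nonnegative, and II) follows by induction.
\end{proof}

\subsection{Auxiliary Results}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $U$ and $V$ be as in \eqref{eq:UV}. By Fact~\ref{fact}(a), $U$ is maximal at $\bG_t$, where it equals $\calL(\bW_t)$. The convex function $V$ has zero gradient at $\bG_t$, so it is minimal there. By \eqref{alg}, their sum is
\begin{align*}
    F(\bZ)=\ip{\bW_{t+1}}{\bZ}-\calL^*(\bZ)+\eta K(\bZ),
\end{align*}
which is concave on $\calS$ by Assumption 1.3. For $\bZ_s:=(1-s)\bG_t+s\bG_{t+1}$ and $s\downarrow0$, concavity and $U(\bZ_s)\le U(\bG_t)$ give
\begin{align*}
    s\bigl(F(\bG_{t+1})-F(\bG_t)\bigr)&\le F(\bZ_s)-F(\bG_t)\\
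    &\le V(\bZ_s)-V(\bG_t)=o(s).
\end{align*}
Hence $F(\bG_{t+1})\le F(\bG_t)$. By Fact~\ref{fact}(a), this reads
\begin{align}\label{eq:key}
    \calL(\bW_{t+1})+\eta K(\bG_{t+1})\le\calL(\bW_t)+V(\bG_t).
\end{align}
Since $V(\bG_t)\le V(\bzero)=0$, we obtain \eqref{eq:descent}.

Under Assumptions~\ref{a2}, $U$ is differentiable on $\calS$ by \eqref{eq:diff}, so it too is stationary at $\bG_t$. The function $V+\alpha\eta U$ is therefore stationary at $\bG_t$, and it vanishes at $\bzero$. It differs from $\eta(K-\alpha\calL^*)$ by a linear function, so by \eqref{eq:alpha} it is convex on the segment joining these two points. Consequently $V(\bG_t)+\alpha\eta\calL(\bW_t)\le0$, and \eqref{eq:key} gives \eqref{eq:contract}.
\end{proof}

This completes the proof of Theorem~\ref{thm}. The remaining two arguments concern only Proposition~\ref{prop2} and Remark~\ref{rem:r}. In both we write $a_t:=\sqrt{\calL(\bW_t)}$ and $\beta:=(1+q)/(1-q)$.

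\begin{proof}[Proof of Proposition~\ref{prop2}]
Let $\bP:=\nabla K(\bG_t)$. The formula for $V$ defines a convex function on all of $\bbR^{d\times k}$ that is minimal at $\bG_t$. Since $K(\bZ)\le L_K\|\bZ\|^2/2$, we have $V(\bG_t)\le V(\bP/L_K)\le-\eta\|\bP\|^2/(2L_K)$. So \eqref{eq:key} gives
\begin{align}\label{eq:step}
    \|\bW_{t+1}-\bW_t\|^2\le2\eta L_K(a_t^2-a_{t+1}^2).
\end{align}
By \eqref{eq:contract}, $a_{t+1}\le qa_t$, which rearranges to $a_t+a_{t+1}\le\beta(a_t-a_{t+1})$. Thus
\begin{align*}
    \|\bW_{t+1}-\bW_t\|\le\sqrt{2\eta L_K\beta}\,(a_t-a_{t+1}),
\end{align*}
and summing over $t$ proves the first inequality. The second follows from $\eta\beta=(1+q)^2/\alpha$ and $2a_0^2\le\tilde MR^2$.
\end{proof}

\begin{proof}[Proof of the claim in Remark~\ref{rem:r}]
Suppose that \eqref{eq:alpha} holds only for the radius $\sup_{t\ge1}\|\bG_t\|$, and that $\alpha\eta\le1$, so that the printed bounds are defined. Apply Theorem~\ref{thm}.II to the run started at $\bW_1$. As $a_1\le a_0$ by \eqref{eq:descent}, we get a limit $\bW_\infty\in\calM$ and \eqref{eq:rate} with exponent $t-1$ for $t\ge1$. The decomposition \eqref{eq:split}, and hence the claim about steps in $\calS$, is unchanged.

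Inequality \eqref{eq:step} does not use \eqref{eq:alpha}. Combining it at $t=0$ with Proposition~\ref{prop2} for the run started at $\bW_1$, and then using the Cauchy--Schwarz inequality, we find
\begin{align*}
    \|\bW_0-\bW_\infty\|^2&\le2\eta L_K\Bigl(\sqrt{a_0^2-a_1^2}+\sqrt\beta\,a_1\Bigr)^2\\
    &\le2\eta L_K(1+\beta)a_0^2\le2cR^2 .
\end{align*}
Hence $\|\bW_0-\bW_\infty\|\le(1+c)R$, and \eqref{eq:split} gives $\|\WGD-\bW_\infty\|^2\le(2c-1)R^2\le c^2R^2$. These imply the two bounds quoted in Remark~\ref{rem:C}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{maddison} C.~J. Maddison, D.~Paulin, Y.~W. Teh, and A.~Doucet, ``Dual space preconditioning for gradient descent,'' \emph{SIAM J. Optim.}, vol.~31, no.~1, pp. 991--1016, 2021.

\bibitem{gah} R.~Ghane, D.~Akhtiamov, and B.~Hassibi, ``Dual space preconditioning for gradient descent in the overparameterized regime,'' arXiv:2603.10485, 2026.

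\bibitem{xuchen} Z.~Xu and L.~Chen, ``Adaptive accelerated mirror descent in primal and dual spaces,'' arXiv:2606.02787, 2026.

\bibitem{iwade} D.~Iwade, S.~Takahashi, and A.~Takeda, ``Linesearch-free nonlinearly preconditioned GD with semiautomatic geometry design,'' arXiv:2609.34288, 2026.

\bibitem{laude} E.~Laude and P.~Patrinos, ``Anisotropic proximal gradient,'' \emph{Math. Program.}, 2025. Numbering as in arXiv:2210.15531.

\bibitem{ltp} E.~Laude, A.~Themelis, and P.~Patrinos, ``Dualities for non-Euclidean smoothness and strong convexity under the light of generalized conjugacy,'' \emph{SIAM J. Optim.}, 2023, arXiv:2112.08886.

\bibitem{dca} T.~Pham Dinh and H.~A. Le Thi, ``Convex analysis approach to d.c. programming: Theory, algorithms and applications,'' \emph{Acta Math. Vietnam.}, vol.~22, no.~1, pp. 289--355, 1997.

\bibitem{wilson} A.~C. Wilson, R.~Roelofs, M.~Stern, N.~Srebro, and B.~Recht, ``The marginal value of adaptive gradient methods in machine learning,'' in \emph{Proc. NeurIPS}, 2017.

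\bibitem{gunasekar} S.~Gunasekar, J.~Lee, D.~Soudry, and N.~Srebro, ``Characterizing implicit bias in terms of optimization geometry,'' in \emph{Proc. ICML}, 2018.

\bibitem{shah} V.~Shah, S.~Basu, A.~Kyrillidis, and S.~Sanghavi, ``On generalization of adaptive methods for over-parameterized linear regression,'' arXiv:2011.14066, 2020.

\bibitem{oymak} S.~Oymak and M.~Soltanolkotabi, ``Overparameterized nonlinear learning: Gradient descent takes the shortest path?'' in \emph{Proc. ICML}, 2019.

\bibitem{gupta} C.~Gupta, S.~Balakrishnan, and A.~Ramdas, ``Path length bounds for gradient descent and flow,'' \emph{J. Mach. Learn. Res.}, 2021, arXiv:1908.01089.

\bibitem{beck} A.~Beck, \emph{First-Order Methods in Optimization}. Philadelphia, PA: SIAM, 2017.

\bibitem{ma} S.~Ma, R.~Bassily, and M.~Belkin, ``The power of interpolation: Understanding the effectiveness of SGD in modern over-parametrized learning,'' in \emph{Proc. ICML}, 2018.

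\end{thebibliography}

\end{document}
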